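# Distributed Storage for Data Security: A Short Proof of the Guessing and List Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A password from a finite set is stored as two hints. Bob reads both, and Eve is handed whichever lets her guess the password sooner. For every $\rho>0$, Bracher, Hof, and Lapidoth bounded the $\rho$-th moments of Eve's number of guesses and of Bob's number of guesses or list size in terms of conditional Rényi entropy. We prove their direct and converse bounds using only Jensen's inequality and counting. One constant improves from 4 to 2, and the others are unchanged. We also derive their privacy-exponent for positive rates, assuming as they do that the conditional Rényi entropy-rate exists and differs from the sum of the rates.

## I. Introduction

Alice holds a password $X$ and stores two hints about it, $M_1$ and $M_2$, which she may choose at random. Bob retrieves both. He then either guesses until he finds $X$ or writes down every password that is still possible. Eve obtains a single hint, but it is selected for her by a genie who knows which one will lead her to $X$ faster. Alice wants Bob's task to be easy and Eve's to be hard.

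Bracher, Hof, and Lapidoth [1], [2] determined this trade-off up to polylogarithmic factors in the number of passwords. Their proof draws on Arikan's guessing bounds [3], on the task-encoding theorem of Bunte and Lapidoth [4], and on a lemma that identifies the most helpful side-information of a given size. To account for the genie, they pass to a larger guessing problem in which Eve must also find Alice's random key, and there they merge Eve's two strategies into one.

We give a proof that avoids these reductions. If Eve's two strategies take $T_1$ and $T_2$ guesses, then the reciprocal of their minimum satisfies
$$
\frac1{T_1\wedge T_2}\le \frac1{T_1}+\frac1{T_2}. \tag{1}
$$
Averaged over Alice's randomness and summed over the passwords, each term on the right is bounded by a multiple of a harmonic sum. Jensen's inequality turns this into the required bound for Eve, and it gives both converse bounds for Bob in the same way. For Bob's lists, we round the desired sizes up to powers of two and group together passwords with the same rounded size.

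Sums of reciprocals have a long history in this subject. They underlie the converses in [3] and [4], and Kumar, Sunny, Thakre, Kumar, and Manohar [5, Proposition 1] isolated the general inequality for deterministic functions of $X$. Lemma 1 below is that inequality with side-information and randomization allowed. Our contributions are its use with (1) to handle the genie, and the short list construction. Alice's one-time pad and her encoder for a guessing Bob are those of [1]. References serve only to give credit: the proofs use none of their results.

## II. Problem Statement

Fix $\rho>0$ and a PMF $P$ on a finite set $\mathcal X\times\mathcal Y$. The password $X$ and the public side-information $Y$ have joint law $P$. We discard all $y$ of probability zero and put $\mathcal X_y=\{x: P(x,y)>0\}$. An *encoder* is a conditional PMF of the hints $(M_1,M_2)$ given $(X,Y)$, where $M_i$ lies in a finite set $\mathcal M_i$.

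A *guessing function* assigns to each observation $z$ a bijection $G(\cdot|z):\mathcal X\to\{1,\dots,|\mathcal X|\}$, which specifies the order of the guesses. Bob's *list* $\mathcal L^y_{m_1,m_2}$ consists of those $x$ for which $(x,y,m_1,m_2)$ has positive probability. We write $\wedge$ for minimum, $\vee$ for maximum, and $\log$ for the base-2 logarithm.

Bob's ambiguities in the guessing and list versions, and Eve's ambiguity, are
$$
\begin{aligned}
\mathscr A_{\rm B}^{\rm(g)}&=\min_G \mathbb E\big[G(X|Y,M_1,M_2)^\rho\big],\\
\mathscr A_{\rm B}^{\rm(l)}&=\mathbb E\big[|\mathcal L^Y_{M_1,M_2}|^\rho\big],\\
\mathscr A_{\rm E}&=\min_{G_1,G_2}\mathbb E\big[G_1(X|Y,M_1)^\rho\wedge G_2(X|Y,M_2)^\rho\big].
\end{aligned}
$$
Bob can begin his guesses with the members of his list, so
$$
1\le \mathscr A_{\rm B}^{\rm(g)}\le \mathscr A_{\rm B}^{\rm(l)}. \tag{2}
$$

In the asymptotic problem, $(X,Y)$ is replaced by the first $n$ terms $(X^n,Y^n)$ of a stochastic process, and $|\mathcal M_i|=\lfloor 2^{nR_i}\rfloor$. For either version, the *privacy-exponent* $\overline{E_{\rm E}}$ is the supremum of $\liminf_n n^{-1}\log\mathscr A_{\rm E}$ over the sequences of encoders for which Bob's ambiguity tends to 1. It is $-\infty$ if there is no such sequence.

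## III. Main Results

Let $\tilde\rho=1/(1+\rho)$. Arimoto's conditional Rényi entropy [6] of order $\tilde\rho$ is
$$
H_{\tilde\rho}(X|Y)=\frac1\rho\log\sum_y S_y^{1+\rho},\qquad\text{where } S_y=\sum_x P(x,y)^{\tilde\rho}.
$$
We abbreviate
$$
K=2^{H_{\tilde\rho}(X|Y)},\qquad \Lambda=1+\ln|\mathcal X|.
$$

### A. Finite Blocklength Results

Call a triple $(c_s,c_1,c_2)$ of positive integers *admissible* if $c_sc_1\le|\mathcal M_1|$ and $c_sc_2\le|\mathcal M_2|$. This is the condition of [1] written without floors. For such a triple put $c=c_sc_1c_2$.

**Theorem 1 (Guessing Version).** *For every admissible triple, some encoder satisfies both*
$$
\mathscr A_{\rm B}^{\rm(g)}<1+\Big(\frac{2K}{c}\Big)^\rho \tag{3}
$$
*and*
$$
\mathscr A_{\rm E}\ge\Big(\frac{K}{\Lambda(c_1+c_2)}\Big)^\rho. \tag{4}
$$
*Conversely, every encoder satisfies*
$$
\mathscr A_{\rm B}^{\rm(g)}\ge\Big(\frac{K}{\Lambda|\mathcal M_1||\mathcal M_2|}\Big)^\rho\vee1 \tag{5}
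$$
*and*
$$
\mathscr A_{\rm E}\le\Big((|\mathcal M_1|\wedge|\mathcal M_2|)^\rho\,\mathscr A_{\rm B}^{\rm(g)}\Big)\wedge K^\rho. \tag{6}
$$

**Theorem 2 (List Version).** *For every admissible triple with $c>\log|\mathcal X|+2$, some encoder satisfies both (4) and*
$$
\mathscr A_{\rm B}^{\rm(l)}<1+\Big(\frac{2K}{c-\log|\mathcal X|-2}\Big)^\rho. \tag{7}
$$
*Conversely, every encoder satisfies*
$$
\mathscr A_{\rm B}^{\rm(l)}\ge\Big(\frac{K}{|\mathcal M_1||\mathcal M_2|}\Big)^\rho\vee1 \tag{8}
$$
*and*
$$
\mathscr A_{\rm E}\le\Big((|\mathcal M_1|\wedge|\mathcal M_2|)^\rho\,\mathscr A_{\rm B}^{\rm(l)}\Big)\wedge K^\rho. \tag{9}
$$

These are Theorems 1 and 2 of [1], except that [1] has $4K$ in place of $2K$ in (7).

### B. Asymptotic Results

The two theorems yield the following result, which is [1, Corollary 4].

**Corollary 3.** *Consider a finite-alphabet process for which $h=\lim_n H_{\tilde\rho}(X^n|Y^n)/n$ exists, and let $R_1,R_2>0$. In both versions,*
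$$
\overline{E_{\rm E}}=\begin{cases}\rho\,(R_1\wedge R_2\wedge h), & R_1+R_2>h,\\ -\infty, & R_1+R_2<h.\end{cases}
$$

## IV. Moments and Reciprocals

For each $y$ define the tilted PMF $Q(x|y)=P(x,y)^{\tilde\rho}/S_y$. Then
$$
P(x,y)=S_y^{1+\rho}\,Q(x|y)^{1+\rho},\qquad \sum_y S_y^{1+\rho}=K^\rho. \tag{10}
$$
Let $T$ be a positive chance variable with finitely many values, jointly distributed with $(X,Y)$. It need not be a function of $(X,Y)$. Define its *reciprocal sum* at $y$ by
$$
\sigma_y(T)=\sum_{x\in\mathcal X_y}\mathbb E\big[1/T\,\big|\,X=x,Y=y\big].
$$
All the lower bounds involving $K$ come from the next lemma.

**Lemma 1.** *If $\sigma_y(T)\le\kappa$ for every $y$, then $\mathbb E[T^\rho]\ge(K/\kappa)^\rho$.*

*Proof.* Fix $y$, and let $W(t|x)=\mathbb P[T=t\,|\,X=x,Y=y]$ for $x\in\mathcal X_y$. Then
$$
\begin{aligned}
\sum_{x,t}P(x,y)W(t|x)\,t^\rho
&=S_y^{1+\rho}\sum_{x,t}Q(x|y)W(t|x)\Big(\frac1{t\,Q(x|y)}\Big)^{-\rho}\\
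&\overset{(a)}{\ge}S_y^{1+\rho}\Big(\sum_{x,t}\frac{W(t|x)}{t}\Big)^{-\rho}\ \ge\ S_y^{1+\rho}\kappa^{-\rho},
\end{aligned}
$$
where $(a)$ is Jensen's inequality for the convex function $\xi\mapsto\xi^{-\rho}$ and the PMF $Q(x|y)W(t|x)$. Sum over $y$ and use (10). ∎

Reciprocal sums of guessing functions are easy to bound. Suppose an observation $Z$ takes values in a finite set $\mathcal Z$, and each value has conditional probability at most $p$ given $(X,Y)$. Since $\sum_{k=1}^{|\mathcal X|}1/k\le\Lambda$, every guessing function satisfies
$$
\sigma_y\big(G(X|Y,Z)\big)\le p\sum_{z\in\mathcal Z}\sum_{x\in\mathcal X}\frac1{G(x|y,z)}\le p\,|\mathcal Z|\,\Lambda. \tag{11}
$$

For the upper bounds, note that (10) gives
$$
\mathbb E\big[Q(X|Y)^{-\rho}\big]=K^\rho. \tag{12}
$$
Because $(1\vee\xi)^\rho<1+\xi^\rho$ for $\xi>0$, it follows for every $a>0$ that
$$
T\le1\vee\frac2{a\,Q(X|Y)}\quad\Longrightarrow\quad\mathbb E[T^\rho]<1+\Big(\frac{2K}a\Big)^\rho. \tag{13}
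$$
Finally, as in [3], let $G^*(\cdot|y)$ rank the passwords by decreasing $Q(\cdot|y)$. The first $G^*(x|y)$ of them each have mass at least $Q(x|y)$, so
$$
G^*(X|Y)\le 1/Q(X|Y). \tag{14}
$$

## V. Proofs of the Main Results

### A. The Direct Parts

Alice computes a description $V=f(X,Y)$ in a set of size $c$, where $f$ is specified below. She writes it as a triple $(V_s,V_1,V_2)$ with $V_\nu\in\{0,\dots,c_\nu-1\}$. She draws $U$ uniformly from $\{0,\dots,c_s-1\}$, independently of $(X,Y)$, and stores
$$
M_1=\big((V_s+U)\bmod c_s,\ V_1\big),\qquad M_2=(U,V_2).
$$
The hint $M_i$ ranges over a set of size $c_sc_i$, which by admissibility we may regard as a subset of $\mathcal M_i$. The two hints together determine $V$.

**Eve's guesses.** We prove (4) for every $f$. Let $G_1,G_2$ be arbitrary, and put $T_i=G_i(X|Y,M_i)$. Given $(X,Y)$, the hint $M_i$ is uniform over $c_s$ values. Thus (11), with $p=1/c_s$ and $|\mathcal Z|=c_sc_i$, gives $\sigma_y(T_i)\le c_i\Lambda$. By (1),
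$$
\sigma_y(T_1\wedge T_2)\le\sigma_y(T_1)+\sigma_y(T_2)\le(c_1+c_2)\Lambda,
$$
and Lemma 1 gives (4).

**Bob's guesses.** For Theorem 1, take $V=G^*(X|Y)\bmod c$. Bob first tries the passwords whose rank is congruent to $V$, in order of rank. By (14), the number of guesses he needs is
$$
\Big\lceil\frac{G^*(X|Y)}c\Big\rceil\le1\vee\frac{2G^*(X|Y)}{c}\le1\vee\frac2{c\,Q(X|Y)},
$$
and (13) gives (3).

**Bob's list.** For Theorem 2, put $a=c-\log|\mathcal X|-2>0$ and fix $y$. For $x\in\mathcal X_y$, let $\ell(x)$ be the first of the numbers $1,2,4,\dots$ that is at least $1/(aQ(x|y))$. Then
$$
\frac1{a\,Q(x|y)}\le\ell(x)\le1\vee\frac2{a\,Q(x|y)}. \tag{15}
$$
Place all $x$ with $\ell(x)\ge|\mathcal X|$ in one group. For each of the $\lceil\log|\mathcal X|\rceil$ powers of two $k<|\mathcal X|$, cut the set $\{x:\ell(x)=k\}$ into *full* groups of exactly $k$ elements and at most one smaller group. Every $x\in\mathcal X_y$ now lies in a group of size at most $\ell(x)$.

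By the left half of (15), a full group has $Q(\cdot|y)$-mass at least $1/a$, so there are at most $a$ full groups. The total number of groups is therefore at most
$$
a+\lceil\log|\mathcal X|\rceil+1\le c,
$$
and we can let $f(x,y)$ be the index of the group of $x$. Since the hints determine $V$, Bob's list is contained in the group of $X$. The right half of (15) and (13) give (7). ∎

### B. The Converses

Fix any encoder, and write $M=(M_1,M_2)$.

**Bob.** By (11) with $p=1$, every guessing function satisfies
$$
\sigma_y\big(G(X|Y,M)\big)\le|\mathcal M_1||\mathcal M_2|\,\Lambda.
$$
For the list size, summing over the nonempty lists gives
$$
\sigma_y\big(|\mathcal L^Y_M|\big)=\sum_m\sum_{x\in\mathcal L^y_m}\frac{\mathbb P[M=m\,|\,X=x,Y=y]}{|\mathcal L^y_m|}\le|\mathcal M_1||\mathcal M_2|.
$$
Lemma 1 and (2) now give (5) and (8).

**Eve.** She can ignore her hint and use $G^*$, so (12) and (14) give $\mathscr A_{\rm E}\le K^\rho$. She can also interleave Bob's guessing orders, a device used by Merhav and Arikan [7]. Let $G$ be optimal for Bob. On seeing $(y,m_1)$, Eve tries the first element of each of the $|\mathcal M_2|$ orders $G(\cdot|y,m_1,m_2)$, then the second element of each, and so on, skipping repetitions. The resulting guessing function satisfies
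$$
G_1(x|y,m_1)\le|\mathcal M_2|\,G(x|y,m_1,m_2)\qquad\text{for all }x\text{ and }m_2.
$$
Hence $\mathscr A_{\rm E}\le|\mathcal M_2|^\rho\mathscr A_{\rm B}^{\rm(g)}$. Exchanging the roles of the hints completes the proof of (6), and (9) then follows from (2). This proves Theorems 1 and 2. ∎

### C. Proof of Corollary 3

At blocklength $n$ we have $K=2^{nh+o(n)}$ and $\Lambda=1+n\ln|\mathcal X|$. If $R_1+R_2<h$, then (5) and (2) force Bob's ambiguity to tend to infinity in both versions.

Suppose that $R_1+R_2>h$ and, by symmetry, that $R_2\le R_1$. The bounds (6) and (9) give $\overline{E_{\rm E}}\le\rho(R_2\wedge h)$. For the reverse inequality, choose $r$ with $(h-R_2)\vee0<r<R_1$, and set
$$
c_1=\lfloor2^{nr}\rfloor,\qquad c_2=\lfloor2^{n(r\wedge R_2)}\rfloor,\qquad c_s=\lfloor2^{n(R_2-(r\wedge R_2))}\rfloor.
$$
This triple is admissible, because $c_sc_2\le2^{nR_2}$ and $c_sc_1\le2^{n(r\vee R_2)}\le2^{nR_1}$. The product $c$ grows with exponent $R_2+r>h\ge0$. Hence Theorem 2 applies for large $n$, and the right-hand sides of (3) and (7) tend to 1. Since $c_1+c_2\le2^{nr+1}$, the bound (4) gives $\overline{E_{\rm E}}\ge\rho(h-r)$. Letting $r$ decrease to $(h-R_2)\vee0$ yields $\overline{E_{\rm E}}\ge\rho(R_2\wedge h)$. ∎

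## VI. Discussion

Four steps of the earlier proof are no longer needed.

1. *Enlarging and merging Eve's guessing problems.* In [1, Section V], Eve's target is changed from $X$ to $(X,U)$. The minimum of her two guessing functions is then represented as a single guessing function with new side-information, and the entropy of $(X,U)$ is computed. Here the hints are treated separately, the key enters only through $p=1/c_s$, and (1) combines the two estimates.

2. *Finding the optimal side-information.* The result [1, Lemma 1], which is also [2, Lemma 5], is proved by a reduction to deterministic side-information followed by a rearrangement argument. Our lower bounds need only the harmonic sum (11), which holds for every guessing function.

3. *Derandomizing the list encoder.* The converse in [4] concerns deterministic encoders, so [2, Section 2.2] shows that randomization does not help. Lemma 1 applies to stochastic encoders directly.

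4. *The partition result behind task-encoding.* The earlier list bound rests on [4, Proposition III.2], which constructs a partition under arbitrary integer size constraints. The unified treatment [5] also refers to [4] for this part. Once the constraints are powers of two, it suffices to count full groups. Moreover, [4] loses one factor of two in rounding and another in partitioning, whereas (15) is the only place where we lose one. This accounts for the better constant in (7).

The list construction has close antecedents. Target sizes proportional to $1/Q$ come from [4], and rounding them to powers of two is the usual choice of codeword lengths in Campbell's coding theorem [8]. Type classes are cut into small groups in [4, Theorem V.1]. Dyadic blocks of ranks appear in [1, Theorem 5], where the resulting list bound loses a factor of order $(\log|\mathcal X|)^\rho$ and so does not give (7).

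## VII. Extensions

The argument for Eve also covers a genie with more than two choices. Let $Z_1,\dots,Z_k$ be finite-valued observations with an arbitrary joint law given $(X,Y)$, and put
$$
\kappa_i=\max_y\sum_z\max_{x\in\mathcal X_y}\mathbb P[Z_i=z\,|\,X=x,Y=y].
$$
The quantity $\log\kappa_i$ is the conditional maximal leakage of Issa, Wagner, and Kamath [9]. In (11), bound the probability of each $z$ by its maximum over $x$ instead of by $p$. This gives $\sigma_y(G_i(X|Y,Z_i))\le\kappa_i\Lambda$. The $k$-term form of (1) and Lemma 1 then show that all guessing functions $G_1,\dots,G_k$ satisfy
$$
\mathbb E\Big[\min_i G_i(X|Y,Z_i)^\rho\Big]\ge\Big(\frac{K}{\Lambda(\kappa_1+\dots+\kappa_k)}\Big)^\rho.
$$
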